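# Model-Free Learning in Hybrid Environments: The Price of Repeating a Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wei and Zimmert (2025a) introduced bilinear classes for hybrid MDPs, in which the transition is fixed and an adversary chooses the rewards. Under full information they obtained model-free regret $T^{3/4}$ for on-policy classes and $T^{5/6}$ in general. We determine the minimax regret when the adversary may react to the history, as their protocol allows. For on-policy and general classes alike, it is
$$(dH^2L^2\log|\Phi|)^{1/3}\,T^{2/3}$$
up to a factor $O(\log^{2/3}T)$. Here $d$ is the rank, $H$ the horizon, $L$ the bound on the discrepancy, and $\Phi$ the set of policy–function pairs. The exponent $2/3$ is already forced by a three-step class whose average Bellman residuals have rank one in absolute value, with only $O(T)$ policies, value functions and reward functions. On the same class, regret $O(\sqrt T\log T)$ is attainable against an oblivious adversary.

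## 1 Introduction

The decision-estimation coefficient (DEC) of Foster et al. (2021) gives a general account of the cost of exploration. Liu, Wei and Zimmert (2025a), henceforth LWZ, extended it to hybrid MDPs. They showed that a convex set of adversarial rewards leaves the model-based decision complexity unchanged. They also defined a hybrid version of the bilinear classes of Du et al. (2021). For these classes they proved model-free regret bounds, meaning bounds that do not depend on the number of transitions in the class.

The model-free rates are $T^{3/4}$ and $T^{5/6}$, and we know of no earlier lower bound for this problem above $\sqrt T$. For on-policy classes, $\sqrt T$ is a natural guess. Every reward function is revealed, and the policies that collect reward also collect the required data.

We show that this guess is false. An average discrepancy can have a sign that depends on the executed policy and is unknown to the learner. One trajectory from each of many policies may then carry no information, so the learner must execute some policies repeatedly. An adaptive adversary can charge for each repetition. Our results are as follows.

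1. **A lower bound at rank one.** We construct an on-policy class with $d=1$, $H=3$ and the usual Bellman residual on which every learner has regret $\Omega(\min\{|\mathcal R|^{1/4}\sqrt T,\ T^{2/3}\})$, where $\mathcal R$ is the reward class. A $\sqrt T$ bound must therefore grow polynomially with the *number* of reward functions. The class also separates adaptive from oblivious adversaries under full information. See Section 3.

2. **A lower bound in all parameters.** A second on-policy class forces regret $\Omega((dH^2L^2\log|\Phi|)^{1/3}T^{2/3})$. This holds even if each reward is announced before its episode and one policy is optimal in every episode. See Section 4.

3. **A matching algorithm.** Exponential weights with elimination tests of random length attains this rate, up to logarithmic factors in $T$, on every hybrid bilinear class. It improves both exponents of LWZ and tolerates adaptive adversaries. See Section 5.

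**Related work in the hybrid setting.** Liu, Wei and Zimmert (2025b) treat bandit feedback with known linear reward features. Their rates for on-policy and general bilinear classes are $T^{5/6}$ and $T^{13/15}$; see also the overview in Liu, Wei and Zhou (2026, Appendix A.2). For fixed rewards, they improve the bounds of Foster et al. (2023) to $T^{2/3}$ and $T^{7/9}$. All of these are upper bounds.

**Related techniques.** Liu, Snyder and Wei (2026) show that offline learning under low Bellman rank can require two samples from the same policy. Adaptive adversaries are known to exploit learners that rarely switch (Altschuler and Talwar, 2018). Against oblivious adversaries, polylogarithmically many distinct experts suffice (*A Few Experts Suffice*, 2026). Cesa-Bianchi, Dekel and Shamir (2013) prove a $T^{2/3}$ bound under full information for policy regret, whereas ours concerns ordinary regret.

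Our algorithm uses elimination by average discrepancy (Jiang et al., 2017) and the standard decoupling inequality (Zhang, 2022; Foster et al., 2023; LWZ). Tests started at random on many scales appear in non-stationary bandits (Auer, Gajane and Ortner, 2019).

## 2 Preliminaries

### 2.1 Hybrid MDPs

We consider layered MDPs with horizon $H$, initial state $s_1$, and total reward in $[0,1]$. An unknown transition $P\in\mathcal P$ is fixed at the start. In episode $t$, the adversary chooses $R_t\in\mathcal R$. The learner executes a policy $\pi_t$ without seeing $R_t$, and then observes its trajectory and the whole function $R_t$. Writing $V(\pi;R)$ for the value under $(P,R)$, the regret against a fixed $\pi^\star\in\Pi$ is
$$\mathrm{Reg}(\pi^\star)=\sum_{t=1}^T\big(V(\pi^\star;R_t)-V(\pi_t;R_t)\big).$$

An *adaptive* adversary may use episodes $1,\dots,t-1$ to choose $R_t$, as in Definition 1 of LWZ. An *oblivious* adversary fixes the sequence in advance. Our lower bounds allow the learner to execute policies outside $\Pi$. All logarithms are natural.

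### 2.2 Bilinear Classes in Prior Work

For each $\pi\in\Pi$, the learner has a finite class $\mathcal F^\pi$ of functions $f(s,a;R)$. For each $P\in\mathcal P$, one member of $\mathcal F^\pi$ is *correct*: it equals $Q^\pi$ under $(P,R)$ for every $R$. Let
$$\mathcal F=\bigcup_\pi\mathcal F^\pi,\qquad \Phi=\{(\pi,f):\pi\in\Pi,\ f\in\mathcal F^\pi\}.$$
A pair $\phi=(\pi^\phi,f^\phi)$ predicts the value $\widehat V(\phi;R)=f^\phi(s_1,\pi^\phi(s_1);R)\in[0,1]$. We write $o_h=(s_h,a_h,s_{h+1})$.

**Definition 1 (LWZ, Section 6).** The class has *bilinear rank $d$* if there are a known map $\mathrm{est}:\Pi\to\Pi$ and known discrepancies $\ell_h(\phi,o_h,R)\in[-L,L]$, with $L\ge1$, such that the following holds. For every $P$, there are vectors $X_h(\pi),W_h(\phi,R)\in\mathbb R^d$ satisfying
$$|\widehat V(\phi;R)-V(\pi^\phi;R)|\le\sum_{h=1}^H|\langle X_h(\pi^\phi),W_h(\phi,R)\rangle|,\tag{1}$$
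$$\big|\mathbb E^{\pi\circ_h\mathrm{est}(\pi)}[\ell_h(\phi,o_h,R)]\big|=|\langle X_h(\pi),W_h(\phi,R)\rangle|,\tag{2}$$
and $W_h(\phi,R)=0$ whenever $f^\phi$ is correct. The policy $\pi\circ_h\mathrm{est}(\pi)$ follows $\pi$ before step $h$ and $\mathrm{est}(\pi)$ at step $h$. The class is *on-policy* if $\mathrm{est}(\pi)=\pi$ for all $\pi$.

The bound $L$ and the vanishing of $W_h$ are used in the proof of LWZ, so we include them in the definition. The main example of a discrepancy is the *Bellman residual*
$$\ell_h(\phi,o_h,R)=f^\phi(s_h,a_h;R)-R(s_h,a_h)-f^\phi(s_{h+1},\pi^\phi(s_{h+1});R),$$
with $f^\phi=0$ after step $H$. For this choice and $\mathrm{est}(\pi)=\pi$, condition (2) implies (1) by telescoping.

**Remark.** The algorithm of LWZ holds each policy for $\sqrt T$ episodes. Its analysis treats the rewards of those episodes as independent of that policy, so we read its bounds as statements about oblivious adversaries. That algorithm needs the restriction. Take one state and two deterministic policies, and let the adversary reward only the action not used in the previous episode. The algorithm collects $O(\sqrt T)$, while one of the two policies collects $\Omega(T)$.

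## 3 A Lower Bound at Rank One

**Theorem 2.** Let $T\ge1$, and let $D\le T^{2/3}$ be a power of two. There is an on-policy class with $d=1$, $H=3$, $L=1$, the Bellman residual as its discrepancy, and
$$|\Pi|\le17T,\qquad|\mathcal F|\le34T,\qquad|\mathcal R|=2D+1,$$
with the following property. For every learner, some transition, comparator and adaptive adversary give
$$\mathbb E[\mathrm{Reg}(\pi^\star)]\ge\frac{D^{1/4}\sqrt T}{600}-\frac14 .$$
For the largest admissible $D$, this is $\Omega(T^{2/3})$.

**The transitions.** Set
$$N=D\lceil16T/D\rceil,\qquad B=\frac{3T}{\sqrt D},\qquad\varepsilon=\frac1{40\sqrt B}.$$
The action set is $[N]$. The policy class is $\Pi=\{\pi_1,\dots,\pi_N\}$, where $\pi_i$ always plays $i$. A second-layer state is a tuple $s=(j,\xi,Z,w)$ with $j\in[N]$, $\xi\in\{\pm1\}$, $Z\subseteq[N]$ and $w\in\{0,1\}$. It has the known features
$$x_j(s)=\varepsilon w,\qquad x_i(s)=\xi\,\mathbf 1\{i\in Z\}\quad(i\ne j).$$
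The third layer consists of the states *win* and *lose*.

Transitions are indexed by a hidden action $k\in[N]$ and hidden signs $\sigma\in\{\pm1\}^N$.

- Action $j$ at $s_1$ leads to $(j,\xi,Z,\mathbf 1\{j=k\})$. The set $Z$ is a uniformly random subset of $[N]$, and $\mathbb E[\xi\mid Z]=4\varepsilon\sigma_j\mathbf 1\{k\notin Z\}$.
- Action $a$ at a second-layer state $s$ leads to *win* with probability $\frac12(1+\mathbf 1\{a=k\}x_k(s))$.

**The rewards.** The reward $R_{b,\alpha}$ pays $b_j\in[0,\frac12]$ at $(s_1,j)$, pays $\alpha/2$ at *win*, and pays nothing elsewhere. Colour the actions by a map $g:[N]\to[D]$ with equal colour classes. Let $\mathcal U\subseteq\{\pm1\}^D$ consist of the rows of a $D\times D$ Hadamard matrix and their negatives. The class $\mathcal R$ contains the zero reward and, for each $u\in\mathcal U$, the reward with $\alpha=1$ and $b_j=(1+u_{g(j)})/4$.

**Why the class is hard.** A learner that has not found $k$ loses $\varepsilon/4$ per episode. The bias of $\xi$ depends on $k$, but it vanishes after averaging over $\sigma_j$. If action $j$ is used $n_j$ times, the information about $k$ is $O(\varepsilon^4\|n\|_2^2)$. The learner therefore needs $\|n\|_2\gtrsim\varepsilon^{-2}$.

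The convex hull of $\mathcal U$ contains the Euclidean unit ball. This lets the adversary charge an amount of order $\|n\|_2$ once that norm is large compared with $T/\sqrt D$. The regret is then of order $\min\{\varepsilon T,\varepsilon^{-2}\}$.

The adversary must be adaptive for this to work.

**Proposition 3.** Consider the class of Theorem 2 with the largest admissible $D$. There is a learner with $\mathbb E[\mathrm{Reg}(\pi^\star)]=O(\sqrt T\log T)$ for every transition, comparator and oblivious adversary.

Both proofs are in Appendix A. Theorem 2 is consistent with the model-based bounds of LWZ, because here $\log|\mathcal P|=\Omega(T)$.

**Relation with the optimistic DEC.** LWZ prove $\mathsf{ODEC}_\eta\le\eta dH/4$ for on-policy classes. Suppose regret $O(T\cdot\mathsf{ODEC}_\eta+\mathrm{Est}/\eta)$ were attainable against adaptive adversaries for every $\eta$. Optimizing $\eta$ and applying Theorem 2 gives $\mathrm{Est}=\Omega(T^{1/3})$, whichever estimation procedure is used.

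## 4 A Lower Bound in All Parameters

**Theorem 4.** Let $d,H\ge2$ and $L,T\ge1$, and let $M\ge\max\{d,(100T)^4\}$ be an integer. There is an on-policy class with parameters $d,H,L$ and $|\Pi|=|\mathcal F|=(d-1)M$ with the following property. For every learner, some transition, comparator and adaptive adversary give
$$\mathbb E[\mathrm{Reg}(\pi^\star)]\ge\frac1{60}\min\Big\{T,\ (dH^2L^2\log|\Phi|)^{1/3}T^{2/3}\Big\}.$$
Moreover, (2) holds without absolute values, $\pi^\star$ is optimal in every episode, and the bound remains true if $R_t$ is announced before episode $t$.

**The class.** Put $N=(d-1)M$ and split the actions $[N]$ into $d-1$ groups of size $M$. Let $g(j)$ be the index of the group of $j$, and let $\pi_j$ always play $j$. Set
$$\varepsilon=\min\Big\{\frac1{8HL},\ \Big(\frac{(d-1)\log M}{288HLT}\Big)^{1/3}\Big\},\qquad\Delta=HL\varepsilon .$$
Transitions are again indexed by $(k,\sigma)$. Action $j$ at $s_1$ leads to $(j,\xi,Z,w)$, where $w=\mathbf 1\{j=k\}$, the set $Z$ is a uniform subset of the group of $j$, and
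$$\mathbb E[\xi\mid Z]=\begin{cases}4\varepsilon\sigma_j\mathbf 1\{k\notin Z\}&\text{if }g(j)=g(k),\\ 2\varepsilon\sigma_j&\text{otherwise.}\end{cases}$$
The tuple is copied to all later layers, whatever actions are taken.

A reward function pays $b_j\in\{0,\frac12\}$ at $(s_1,j)$ and $\Delta w$ in the second layer. All policies then have the same $Q$-function $f_k$, given by
$$f_k(s_1,j;R)=b_j+\Delta\mathbf 1\{j=k\}$$
and $f_k=R$ in later layers. We take $\mathcal F^\pi=\{f_1,\dots,f_N\}$. At every step, the discrepancy of $f_m$ is
$$\ell_h=\begin{cases}L\,\xi\,\mathbf 1\{m\in Z\}&\text{if }w=0,\\ L\,\mathbf 1\{m\ne j\}&\text{if }w=1.\end{cases}$$

**The adversary.** It sets $b_j=0$ if $j\ne k$ has already been used as a first action, and $b_j=\frac12$ otherwise. Appendix B shows that the learner needs on the order of $d\,\varepsilon^{-2}\log M$ repetitions to find $k$.

For general estimation policies, a fixed reward already forces the exponent $2/3$. The mechanism is the revealing action of partial monitoring (Cesa-Bianchi, Lugosi and Stoltz, 2006).

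**Corollary 5.** Under the conditions on $d,H,L,T,M$ in Theorem 4, there is a class with $\mathrm{est}\neq\mathrm{id}$, a single reward function and $M^2\le|\Phi|\le M^4$ whose minimax expected regret is at least
$$\tfrac1{60}\min\{T,\ (dL^2\log|\Phi|)^{1/3}T^{2/3}\}.$$

## 5 A Matching Algorithm

The algorithm runs exponential weights on the predicted values and occasionally stops to test the predictions. A discrepancy of size $e$ takes about $e^{-2}$ samples to detect. We draw the test length so that it reaches $n$ with probability proportional to $1/n$. The detection probability is then at least of order $e^2$ on all relevant scales, which is the quantity that decoupling controls. The expected length grows only logarithmically with the largest scale.

Each test evaluates a reward that has already been revealed, using trajectories drawn afterwards. The adversary therefore cannot bias it.

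Given $\delta\in(0,1)$, set
$$\kappa=dH^2L^2,\qquad\Lambda=\log\frac{5|\Phi|}\delta,\qquad\iota=\log\frac{10T}\delta,$$
$$\gamma=\Big(\frac{\kappa\Lambda}{\iota T}\Big)^{1/3},\qquad\eta=\frac{\gamma^2}\kappa,\qquad n_{\max}=\lceil1/\eta\rceil .$$
We assume $\gamma\iota\le1$, since otherwise the bound below exceeds $T$.

> **Algorithm 1: Exponential weights with random tests**
>
> Set $w_1(\phi)=1$ for all $\phi\in\Phi$. For steps $i=1,2,\dots$, until $T$ episodes have passed:
>
> 1. Draw $\phi_i\sim p_i\propto w_i$. Execute $\pi^{\phi_i}$ for one episode and observe its reward function $R^{(i)}$.
> 2. Independently draw $h_i$ uniformly from $[H]$, and $n_i\in\{0,\dots,n_{\max}\}$ with $\Pr(n_i\ge n)=\gamma/n$ for $1\le n\le n_{\max}$.
> 3. If $n_i\ge1$, execute $\pi^{\phi_i}\circ_{h_i}\mathrm{est}(\pi^{\phi_i})$ for $n_i$ episodes. *Reject* each $\phi$ for which the average of $\ell_{h_i}(\phi,o_{h_i},R^{(i)})$ over these episodes exceeds $L\sqrt{2\iota/n_i}$ in absolute value.
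> 4. Set $w_{i+1}(\phi)=0$ for rejected $\phi$, and $w_{i+1}(\phi)=w_i(\phi)\exp(\eta\widehat V(\phi;R^{(i)}))$ otherwise. If all weights vanish, reset them to $1$.

**Theorem 6.** For every class satisfying Definition 1, every adaptive adversary and every $\pi^\star\in\Pi$, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}(\pi^\star)\le25\Big(dH^2L^2\,\log\frac{5|\Phi|}\delta\,\log^2\frac{10T}\delta\Big)^{1/3}T^{2/3}.$$

The proof is in Appendix C. Taking $\delta=1/T$ and using $\mathrm{Reg}\le T$ gives a bound in expectation that matches Theorem 4 within a factor $O(\log^{2/3}T)$. This covers the whole range of that theorem, in which $\log|\Phi|$ is at least of order $\log(dT)$.

## 6 Discussions and Future Work

Against adaptive adversaries, the optimal exponent for hybrid bilinear classes is $2/3$, and on-policy estimation gives no worst-case advantage. For general estimation policies, Corollary 5 shows that the exponent is also $2/3$ against oblivious adversaries. We have not determined the on-policy rate against oblivious adversaries beyond the bounds in Proposition 3 and Theorem 6.

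Theorem 2 uses the Bellman residual and relies on the absolute values in (2). Theorem 4 does not need those absolute values, but uses another discrepancy. Neither covers the smaller family in which the *signed* Bellman residuals have low rank. Both constructions also use large action sets. Finally, we do not claim that the factor $|\mathcal R|^{1/4}$ is optimal when $|\mathcal R|\ll T^{2/3}$.

## Appendix A. Omitted Proofs in Section 3

### A.1 The class has rank one

Fix $(k,\sigma)$, and write $\mathbb E_j$ for expectation after first action $j$. For $m\ne k$ we have $\Pr(m\in Z,\,k\notin Z)=\frac14$. Hence, for all $j$ and $m$,
$$\mathbb E_j[\xi\mathbf 1\{m\in Z\}]=\varepsilon\sigma_j\mathbf 1\{m\ne k\}.\tag{3}$$
After first action $j$ we also have $x_j=\varepsilon\mathbf 1\{j=k\}$. Together these give $\mathbb E_j[x_k]=\varepsilon\mathbf 1\{j=k\}$.

The $Q$-function of $\pi_i$ under $R=R_{b,\alpha}$ is therefore
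$$f_{i,k}(s_1,j;R)=b_j+\tfrac\alpha4\big(1+\varepsilon\mathbf 1\{i=j=k\}\big),\qquad f_{i,k}(s,a;R)=\tfrac\alpha4\big(1+\mathbf 1\{a=k\}x_k(s)\big),$$
with $f_{i,k}=R$ in the third layer. It does not depend on $\sigma$. Take $\mathcal F^{\pi_i}=\{f_{i,m}:m\in[N]\}$. The function $f_{i,m}$ and its residual depend on $i$ only through $\mathbf 1\{i=m\}$, so $|\mathcal F|\le2N\le34T$.

We compute the mean residual of $(\pi_i,f_{i,m})$ under $\pi_j$.

*Step $h=1$.* The mean is $\frac\alpha4\mathbf 1\{i=m\}\big(\varepsilon\mathbf 1\{j=m\}-\mathbb E_j[x_m]\big)$. The bracket is $0$ if $m=k$. If $m\ne k$, it is $\varepsilon$ for $j=m$ and $-\varepsilon\sigma_j$ for $j\ne m$. Thus (2) holds with
$$X_1=1,\qquad W_1=\tfrac{\alpha\varepsilon}4\mathbf 1\{i=m\ne k\}.$$

*Step $h=2$.* The mean is $\frac\alpha4(\mathbf 1\{j=m\}-\mathbf 1\{j=k\})x_j=-\frac{\alpha\varepsilon}4\mathbf 1\{j=k\}\mathbf 1\{m\ne k\}$. Thus (2) holds with
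$$X_2=\mathbf 1\{j=k\},\qquad W_2=\tfrac{\alpha\varepsilon}4\mathbf 1\{m\ne k\}.$$

*Step $h=3$.* The residual is zero.

All residuals lie in $[-1,1]$, and every $W_h$ vanishes when $m=k$. Condition (1) follows by telescoping. The computation is valid for all $b\in[0,\frac12]^N$ and $\alpha\in[0,1]$, so the rank remains one if $\mathcal R$ is replaced by its convex hull.

### A.2 Proof of Theorem 2

Draw $(k,\sigma)$ uniformly and take $\pi^\star=\pi_k$. It suffices to bound the regret averaged over this draw.

**Step 1: the adversary.** Any $\mu\in\mathbb R^D$ can be expanded in the Hadamard rows with a coefficient vector $\beta$ satisfying $\|\beta\|_1\le\sqrt D\|\beta\|_2=\|\mu\|_2$. So every $\mu$ with $\|\mu\|_2\le1$ is the mean of a distribution on $\mathcal U$. Fix one such distribution for each $\mu$.

Let $j_t$ be the first action in episode $t$. Let $n_t(c)$ count the episodes before $t$ whose first action has colour $c$. Define the quota and the vector of excess counts by
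$$q=\lceil8T/D\rceil,\qquad\nu_t(c)=(n_t(c)-q)_+ .$$
Note that $qT\le B^2$, $B^2\ge2T$ and $B\ge3$. Call episode $t$ *active* if all of the following hold:

- (a) $\|\nu_t\|_2\le B$;
- (b) $\nu_t(g(k))=0$;
- (c) action $k$ was not used at step 1 or 2 of any earlier episode.

In an active episode, the adversary draws $u_t\in\mathcal U$ with mean $-\nu_t/B$ and uses the corresponding reward. Otherwise it uses the zero reward. The active episodes form an initial segment.

Given the past, $u_t$ is independent of $j_t$. By (b), the conditional mean of $b_k-b_{j_t}$ is $\nu_t(g(j_t))/(4B)$. The comparator's expected terminal reward is $(1+\varepsilon)/4$. Given the learner's second state and action, its expected terminal reward is $\frac14$ unless that action is $k$. In that case it is at most $\frac12$, and by (c) this happens in at most one active episode. Therefore
$$\mathbb E[\mathrm{Reg}]\ge\frac14\,\mathbb E\sum_{t\text{ active}}\Big(\varepsilon+\frac{\nu_t(g(j_t))}B\Big)-\frac14.\tag{4}$$

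**Step 2: two auxiliary laws.** Let $\tau$ be the last $t\le T$ satisfying (a). This is a stopping time, because $\nu_{t+1}$ is known after episode $t$. Let $A_k$ be the event that $\nu_{\tau+1}(g(k))=0$ and that $k$ is not used at step 1 or 2 of episodes $1,\dots,\tau$.

On $A_k$, the active episodes are exactly $1,\dots,\tau$. If $\tau=T$, the sum in (4) is at least $\varepsilon T$. Otherwise, each episode increases $\|\nu\|_2^2$ by at most $2\nu_t(g(j_t))+1$, so
$$B^2<\|\nu_{\tau+1}\|_2^2\le T+2\sum_{t\le\tau}\nu_t(g(j_t)).$$
In this case the sum in (4) is at least $B/4$. Since the sum is always nonnegative,
$$\mathbb E[\mathrm{Reg}]\ge\tfrac14\Pr(A_k)\min\{\varepsilon T,B/4\}-\tfrac14.\tag{5}$$

Define laws $\mathbb Q_0$ and $\mathbb Q_k$ on transcripts up to $\tau$. Under both, $w$ is always $0$, the terminal state is a fair coin, and the adversary checks only (a). Under $\mathbb Q_0$, each $\xi_t$ is a fair sign. Under $\mathbb Q_k$, the vector $\sigma$ is uniform and $\xi_t$ has conditional mean $4\varepsilon\sigma_{j_t}\mathbf 1\{k\notin Z_t\}$.

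Every transcript in $A_k$ has the same probability under $\mathbb Q_k$ as in the real interaction given $k$. Hence $\Pr(A_k)=\frac1N\sum_k\mathbb Q_k(A_k)$.

A transcript uses at most $2T\le N/8$ actions at steps 1 and 2. It exceeds the quota on at most $T/q\le D/8$ colours. Since $\mathbb Q_0$ does not depend on $k$,
$$\frac1N\sum_k\mathbb Q_0(A_k)\ge\frac34.\tag{6}$$

**Step 3: the information in a transcript.** Fix $k$. Consider the episodes $s<t$ with $j_s=j$ and $k\notin Z_s$. Let $m_t(j)$ be their number, and let $S_t(j)$ be the sum of their signs $\xi_s$.

Under $\mathbb Q_k$, the choices of both players depend on $\sigma$ only through the observed past. By Bayes' rule, the posterior mean of $\sigma_j$ is $\tanh(\theta S_t(j))$, where $\theta=\operatorname{artanh}(4\varepsilon)\le8\varepsilon$. Given the past, $j_t$ and $Z_t$, the mean $\mu_t$ of $\xi_t$ thus satisfies
$$|\mu_t|\le\tfrac12,\qquad|\mu_t|\le32\varepsilon^2|S_t(j_t)|\,\mathbf 1\{k\notin Z_t\}.$$
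The divergence from a fair sign to a sign with mean $\mu_t$ is $-\frac12\log(1-\mu_t^2)\le\mu_t^2$. All other conditional laws agree, so the chain rule gives
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_k)\le1024\,\varepsilon^4\,\mathbb E_{\mathbb Q_0}\sum_{t\le\tau}\mathbf 1\{k\notin Z_t\}S_t(j_t)^2.\tag{7}$$

The learner may favour actions for which $|S_t(j)|$ is large. To control this, define
$$\Psi_t=\sum_j\big(S_t(j)^4-7m_t(j)S_t(j)^2\big).$$
Completing the square gives $\Psi_t\ge-13\sum_jm_t(j)^2$. If $k\in Z_t$, then $\Psi$ does not change. Otherwise, with $S=S_t(j_t)$ and $m=m_t(j_t)$, its conditional expected change under $\mathbb Q_0$ is
$$(6S^2+1)-7(S^2+m+1)\le-S^2 .$$
By optional stopping, the expectation in (7) is at most $13\,\mathbb E_{\mathbb Q_0}\sum_jm_{\tau+1}(j)^2$.

Next, $n_{\tau+1}(c)=\min\{n_{\tau+1}(c),q\}+\nu_{\tau+1}(c)$ and $\|\nu_{\tau+1}\|_2\le B+1$. Hence
$$\sum_jm_{\tau+1}(j)^2\le\sum_cn_{\tau+1}(c)^2\le2qT+2(B+1)^2\le6B^2 .$$
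Since $\varepsilon^4B^2=40^{-4}$, we obtain $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_k)\le1024\cdot78/40^4<\frac18$.

**Step 4: conclusion.** Pinsker's inequality and (6) give $\Pr(A_k)\ge\frac34-\frac14=\frac12$. We have $\varepsilon T=D^{1/4}\sqrt T/(40\sqrt3)$. Also $B\ge3D^{1/4}\sqrt T$, because $D\le T^{2/3}$. Substituting in (5) and using $320\sqrt3<600$ proves the theorem. ∎

### A.3 Proof of Proposition 3

We use the shrinking dartboard algorithm of Geulen, Vöcking and Winkler (2010). Take any $\eta\le\frac12$ and any fixed sequence of at most $T$ gain vectors in $[0,1]^N$. The algorithm has expected regret at most $\eta T+(\log N)/\eta$, and in each round it changes expert with conditional probability at most $\eta$.

Here $\varepsilon=\Theta(T^{-1/3})$, and we may assume that $T$ is large. Set $\eta=T^{-1/2}$, $n=\lfloor\sqrt T/8\rfloor$ and $T_0=\lceil CT^{5/6}\log T\rceil$ for a large constant $C$.

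For the first $T_0$ episodes, run shrinking dartboard on the first-layer rewards $b$. The quantity $V(\pi_j;R)-b_j$ varies with $j$ by at most $\varepsilon/4$. This phase therefore has expected regret $O(\sqrt T\log T+\varepsilon T_0)=O(\sqrt T\log T)$.

The chosen actions are independent of the transition noise, so we may condition on them. By a Chernoff bound, with probability at least $1-1/T$ at most $2\eta T_0$ distinct actions are used. Cut the episodes of each action into blocks of length $2n$ and discard the remainders. At most $T_0/2$ episodes are discarded, so at least $T_0/(4n)$ independent blocks remain.

For each block and each $m\in[N]$, sum $\xi\mathbf 1\{m\in Z\}$ over each half of the block and multiply the two sums. By (3), the product has mean $n^2\varepsilon^2\mathbf 1\{m\ne k\}$. Its second moment is at most $(n+n^2\varepsilon^2)^2\le4n^2$.

By Chebyshev's inequality, an average of $\lceil64/(n^2\varepsilon^4)\rceil=O(T^{1/3})$ such products has error less than $n^2\varepsilon^2/2$ with probability at least $\frac34$. For large $C$, there are enough blocks to take the median of $O(\log(NT))$ averages. A union bound over $m$ shows that these medians identify $k$ with probability at least $1-1/T$.

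Once $k$ is known, $V(\pi_j;R_t)$ can be computed for all $j$ after each episode. Exponential weights on these values adds $O(\sqrt{T\log N})$ regret. The failure events add $O(1)$. ∎

## Appendix B. Omitted Proofs in Section 4

### B.1 Proof of Theorem 4

**Step 1: the bilinear structure.** Under $\pi_j$ with $j\ne k$, the mean discrepancy of $f_m$ is
$$L\varepsilon\sigma_j\mathbf 1\{g(m)=g(j)\}\mathbf 1\{m\ne k\}.$$
If $g(j)=g(k)$, this follows as in (3). Otherwise it follows because each member of the group of $j$ lies in $Z$ with probability $\frac12$. Under $\pi_k$, the mean is $L\mathbf 1\{m\ne k\}$.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Then (2) holds without absolute values for
$$X_h(\pi_j)=\begin{cases}\sigma_j\mathbf e_{g(j)}&j\ne k,\\ \mathbf e_d&j=k,\end{cases}\qquad W_h(f_m)=L\,\mathbf 1\{m\ne k\}\,(\varepsilon\mathbf e_{g(m)}+\mathbf e_d).$$
The prediction error of $(\pi_j,f_m)$ is $\Delta(\mathbf 1\{j=m\}-\mathbf 1\{j=k\})$. It is nonzero only if $m\ne k$ and $j\in\{m,k\}$. In that case each of the $H$ terms in (1) is at least $L\varepsilon$, so (1) holds.

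**Step 2: the regret before $k$ is found.** Draw $(k,\sigma)$ uniformly and take $\pi^\star=\pi_k$. By conditioning on the learner's coins, we may assume that it is deterministic. Call an episode a *repeat* if its first action has been used as a first action before.

Every episode has nonnegative regret. An episode with $j_t\ne k$ has regret at least $\Delta$, and at least $\frac12$ if it is a repeat. Set
$$n=\frac{\log M}{18\varepsilon^2},\qquad r=\frac{(d-1)n}8 .$$
Let $\tau$ be the largest $t\le T$ such that episodes $1,\dots,t$ contain at most $r$ repeats. Let $A_k=\{k\notin\{j_1,\dots,j_\tau\}\}$.

On $A_k$, either $\tau=T$, or the first $\tau+1$ episodes contain more than $r$ repeats of actions other than $k$. The choice of $\varepsilon$ ensures $r/2\ge\Delta T$. In both cases the regret is at least $\Delta T$, so
$$\mathbb E[\mathrm{Reg}]\ge\Pr(A_k)\,\Delta T.\tag{8}$$

**Step 3: likelihood ratios.** Let the *record* consist of the observations up to $\tau$, together with $\sigma_j$ for each action $j$ that occurs at least twice among $j_1,\dots,j_\tau$. Call an episode $t\le\tau$ *informative* if $j_t$ is such an action. There are at most $2r$ informative episodes. Hence at most a quarter of the groups have more than $n$ of them.

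Define a reference law $\mathbb Q_0$ as follows. The vector $\sigma$ is uniform, $w$ is always $0$, and $\mathbb E[\xi\mid Z]=2\varepsilon\sigma_j$ for every $j$. Every previously used action has $b_j=0$. To generate the sets, draw independent fair signs $y_{t,i}$ in advance for all $t\in[T]$ and $i\in[N]$, and put
$$Z_t=\{i:g(i)=g(j_t),\ y_{t,i}=-1\}.$$

Take a record in $A_k$. Along it, the real law given $k$ and the law $\mathbb Q_0$ produce the same rewards, whether or not these are announced in advance. They therefore produce the same decisions, including $j_{\tau+1}$ when $\tau<T$.

For an action used once, averaging over $\sigma_j$ makes $\xi$ fair under both laws. Actions outside the group of $k$ also contribute equal factors. The ratio of the two probabilities of the record is therefore
$$\mathcal L_k=\prod_{\substack{t\text{ informative}\\ g(j_t)=g(k)}}\frac{1+2\varepsilon\sigma_{j_t}\xi_t(1+y_{t,k})}{1+2\varepsilon\sigma_{j_t}\xi_t}=\prod_{\substack{t\text{ informative}\\ g(j_t)=g(k)}}(1+a_ty_{t,k}).$$
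Here $a_t\in\{a^+,a^-\}$, where $a^\pm=\pm2\varepsilon/(1\pm2\varepsilon)$ and $|a^\pm|\le3\varepsilon$. It follows that
$$\Pr(A_k)=\mathbb E_{\mathbb Q_0}\Big[\frac1N\sum_{k\notin\{j_1,\dots,j_\tau\}}\mathcal L_k\Big].\tag{9}$$

**Step 4: a uniform bound.** The learner decides which actions to repeat after seeing their sets $Z_t$. We therefore bound (9) for all such decisions at once.

Call a group $\Gamma$ *good* if
$$\sum_{k\in\Gamma\setminus J}\ \prod_{t=1}^T(1+a_ty_{t,k})\ge\frac M2$$
for every $J\subseteq\Gamma$ with $|J|\le T$ and every $a\in\{0,a^+,a^-\}^T$ with at most $n$ nonzero entries.

Fix $J$ and $a$. The products are independent and nonnegative. Each has mean $1$ and second moment at most $e^{9\varepsilon^2n}=\sqrt M$. Their sum has mean at least $M-T\ge3M/4$. By Lemma 9, the inequality fails with probability at most $e^{-\sqrt M/32}$.

There are at most $3^T(M+1)^T\le(6M)^T$ choices of $(J,a)$. Since $M\ge(100T)^4$, we have $T\le M^{1/4}/100$ and $\log(6M)\le M^{1/4}/4$. So a group fails to be good with probability at most
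$$\exp\big(\sqrt M/400-\sqrt M/32\big)\le\tfrac14 .$$

In expectation, at least half of the groups are thus good and have at most $n$ informative episodes. Each such group contributes at least $M/2$ to the sum in (9). Hence $\Pr(A_k)\ge\frac14$.

**Step 5: conclusion.** By (8),
$$\mathbb E[\mathrm{Reg}]\ge\frac{HL\varepsilon T}4=\min\Big\{\frac T{32},\ \frac14\Big(\frac{(d-1)H^2L^2\log M}{288}\Big)^{1/3}T^{2/3}\Big\}.$$
Finally, $d-1\ge d/2$, $|\Phi|=N^2\le M^4$ and $4\cdot2304^{1/3}<60$. ∎

### B.2 Proof of Corollary 5

Modify the construction by adding one extra action, and its constant policy, to each group. Extra actions never equal $k$ and never belong to $Z$. They have $\sigma_j=1$ and $b_j=0$, while all original actions have $\sigma_j=0$ and $b_j=\frac12$. Let $\mathrm{est}(\pi_j)$ play the extra action of the group of $j$. Replace $H$ by $1$ in the definitions of $\varepsilon$ and $\Delta$.

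Condition (2) holds with $X_1(\pi_j)=\mathbf e_{g(j)}$ and all other vectors as before. For (1), step $1$ covers the case $j=m\ne k$, and step $2$ covers the case $j=k\ne m$. Also $|\Phi|=N(N+d-1)$ lies between $M^2$ and $M^4$.

In Steps 2–5, let the episodes that use an extra action play the role of both the repeats and the informative episodes. Each has regret at least $\frac12$, and each one in the group of $k$ contributes the factor $1+a_ty_{t,k}$. Every other episode with $j_t\ne k$ contributes the factor $1$. The rest of the argument is unchanged. ∎

## Appendix C. Proof of Theorem 6

Let $G=\gamma\iota T=(\kappa\Lambda\iota^2)^{1/3}T^{2/3}\le T$. The parameters satisfy
$$\Lambda/\eta=G,\qquad\eta\le\gamma\le1,\qquad\iota\ge2,\qquad n_{\max}\le\min\{T,2/\eta\}.$$
Sums over $i$ run over the at most $T$ steps that start by episode $T$. If the last test is cut short, we complete it for the analysis. This is possible because a test uses no reward revealed during it.

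Let $\mathbb E_i$ condition on everything before $\phi_i$ is drawn, including $R^{(i)}$. Write
$$\widehat V_i(\phi)=\widehat V(\phi;R^{(i)}),\qquad V_i(\phi)=V(\pi^\phi;R^{(i)}),\qquad\lambda_i=\mathbb E_{\phi\sim p_i}|\widehat V_i(\phi)-V_i(\phi)|.$$
Let $q_i$ be the $p_i$-mass rejected in step $i$. Let $\phi^\star$ pair $\pi^\star$ with its correct function.

**Step 1: the correct pair survives.** Given $R^{(i)},\phi_i,h_i$ and $n_i$, the test trajectories are i.i.d. By Hoeffding's inequality, the test average of a fixed $\phi$ differs from its mean by more than $L\sqrt{2\iota/n_i}$ with probability at most $2e^{-\iota}=\delta/(5T)$. The mean is zero for $\phi^\star$. So $\phi^\star$ is never rejected, except with probability $\delta/5$.

**Step 2: prediction errors cause rejections.** Fix $\phi$, $\phi_i$ and $h_i$, and put
$$e=|\langle X_{h_i}(\pi^{\phi_i}),W_{h_i}(\phi,R^{(i)})\rangle|\le L .$$
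Suppose $e>0$, and let $x=8L^2\iota/e^2\ge1$. If $n_i>x$, then $e$ exceeds twice the threshold, so $\phi$ is rejected with probability at least $\frac12$. If $x<n_{\max}$, then
$$\Pr(n_i>x)=\frac\gamma{\lfloor x\rfloor+1}\ge\frac\gamma{2x}.$$
In all cases, the rejection probability is therefore at least
$$\frac{\gamma e^2}{32L^2\iota}-\frac\gamma{4n_{\max}},$$
because this expression is nonpositive when $e=0$ or $x\ge n_{\max}$.

By (1), Lemma 7 and Cauchy–Schwarz over $h$,
$$\lambda_i^2\le dH\sum_{h=1}^H\mathbb E_{\phi,\phi'\sim p_i}\langle X_h(\pi^{\phi'}),W_h(\phi,R^{(i)})\rangle^2 .$$
Averaging the rejection probability over $\phi\sim p_i$, $\phi_i$ and $h_i$ gives
$$\mathbb E_i[q_i]\ge\frac{\gamma\lambda_i^2}{32\kappa\iota}-\frac{\gamma\eta}4.\tag{10}$$

**Step 3: rejections lower the potential.** Since $1\le e^z\le1+z+z^2$ for $z\in[0,1]$, as long as $\phi^\star$ survives we have
$$\frac{\sum_\phi w_{i+1}(\phi)}{\sum_\phi w_i(\phi)}\le1+\eta\langle p_i,\widehat V_i\rangle+\eta^2-q_i .$$
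The total weight starts at $|\Phi|$ and ends at no less than $\exp(\eta\sum_iV_i(\phi^\star))$. Taking logarithms gives
$$\sum_i\big(V_i(\phi^\star)-\langle p_i,\widehat V_i\rangle\big)\le\frac{\log|\Phi|}\eta+\eta T-\frac1\eta\sum_iq_i .$$
By Lemma 8, $\sum_iq_i\ge\frac12\sum_i\mathbb E_i[q_i]-\log(5/\delta)$, except with probability $\delta/5$. Combining this with (10),
$$\sum_i\big(V_i(\phi^\star)-\langle p_i,V_i\rangle\big)\le\frac\Lambda\eta+\eta T+\frac{\gamma T}8+\sum_i\Big(\lambda_i-\frac{\gamma\lambda_i^2}{64\kappa\iota\eta}\Big).$$
Each term of the last sum is at most $16\kappa\iota\eta/\gamma=16\gamma\iota$. Also $\eta T+\gamma T/8\le G$. The right-hand side is thus at most $18G$.

**Step 4: sampling and testing costs.** By Lemma 8, except with probability $\delta/5$,
$$\sum_i\big(\langle p_i,V_i\rangle-V_i(\phi_i)\big)\le\sqrt{T\Lambda}=\sqrt{G\cdot\eta T}\le G.$$
Next, $\mathbb E_i[n_i]=\gamma\sum_{n\le n_{\max}}1/n\le\gamma\iota$. Applying Lemma 8 to $n_i/n_{\max}$ gives, except with probability $\delta/5$,
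$$\sum_in_i\le2\gamma\iota T+n_{\max}\log(5/\delta)\le4G .$$
Each test episode adds at most $1$ to the regret. Hence $\mathrm{Reg}(\pi^\star)\le18G+G+4G\le25G$ with probability at least $1-\delta$. ∎

## Appendix D. Support Lemmas

**Lemma 7 (Decoupling).** Let $(X,W)$ be a finitely supported random pair in $\mathbb R^d\times\mathbb R^d$. Let $X'$ have the law of $X$ and be independent of the pair. Then
$$(\mathbb E|\langle X,W\rangle|)^2\le d\,\mathbb E\langle X',W\rangle^2 .$$

*Proof.* Let $\Sigma=\mathbb E[XX^\top]$. Since $X$ lies in the range of $\Sigma$, we have $|\langle X,W\rangle|\le\|X\|_{\Sigma^\dagger}\|W\|_\Sigma$. Now apply Cauchy–Schwarz, using $\mathbb E\|X\|_{\Sigma^\dagger}^2\le d$ and $\mathbb E\|W\|_\Sigma^2=\mathbb E\langle X',W\rangle^2$. ∎

**Lemma 8 (Martingale bounds).** Let $U_1,\dots,U_T\in[0,1]$ be adapted, with conditional means $\bar U_i$. Each of the following holds with probability at least $1-\delta$:
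$$\sum_i U_i\le2\sum_i\bar U_i+\log\tfrac1\delta,\qquad\sum_i U_i\ge\tfrac12\sum_i\bar U_i-\log\tfrac1\delta,\qquad\sum_i(\bar U_i-U_i)\le\sqrt{\tfrac T2\log\tfrac1\delta}.$$

*Proof.* On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Hence $\exp\sum_i(U_i-2\bar U_i)$ and $\exp\sum_i(\bar U_i/2-U_i)$ are supermartingales, and Markov's inequality gives the first two claims. The third is the Azuma–Hoeffding inequality. ∎

**Lemma 9 (Maurer, 2003).** For independent nonnegative random variables $Y_i$ with finite second moments, and any $u>0$,
$$\Pr\Big(\sum_iY_i\le\sum_i\mathbb E[Y_i]-u\Big)\le\exp\Big(-\frac{u^2}{2\sum_i\mathbb E[Y_i^2]}\Big).$$
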